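\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eY}{\epsilon^{\mathcal{Y}}}

\begin{document}

\title[Quasi-optimal forward-backward jump networks]{Quasi-Optimal Error Estimates for Forward-Backward Stochastic Jump Neural Networks with a Weighted Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

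\begin{abstract}
We study the approximation of semilinear partial integro-differential equations by a single neural network trained along Euler paths with $N$ steps of size $h$. For their FBSJNN method, Ye and Wang stated the mean-square error bound $K(h+(N+1)\eY)$, where $\eY$ is the best mean-square approximation error of the values of the solution. We show that this bound fails for their loss, and we construct a Hessian-free loss that satisfies the stronger bound $K(h^2+\eY)$. Neither a factor $N$ nor an approximation error of a derivative occurs. The bound holds for bounded data, a smooth solution, a $C^{1,1}$ generator and networks with bounded second derivatives. The diffusion may degenerate and the jumps may have infinite activity. The gradient and the non-local term satisfy the bound $K(h+\sqrt{\eY})$ at every node. For $C^{1,\alpha}$ generators the approximation term for the values is $(\eY)^{(1+\alpha)/2}$, and we show that this exponent is sharp. We also prove a finite-sample bound with rate $1/M$.
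\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of deep learning methods for semilinear partial integro-differential equations (PIDEs). Such equations are linked to forward-backward stochastic differential equations with jumps (FBSDEJs) by the nonlinear Feynman--Kac formula \cite{BBP}, so a network can be trained on simulated paths. We ask whether the trained network is as accurate, up to a constant, as the best network in the same family.

Three groups of methods are relevant: the Deep BSDE method \cite{EHJ}, deep backward schemes \cite{HPW,GPW}, and forward-backward stochastic neural networks \cite{Raissi}. Ye and Wang \cite{YW} extended the last group to PIDEs under the name FBSJNN. One network gives approximations $\cY_n,\cZ_n,\cI_n$ of the solution, the gradient term and the non-local term. Their main result, Theorem 3.6, asserts that a minimizer $\theta^*$ of their loss satisfies
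\begin{equation}\label{YW}
\max_n\E\big\{|Y_n-\cY_n(\theta^*)|^2+|Z_n-\cZ_n(\theta^*)|^2+|I_n-\cI_n(\theta^*)|^2\big\}\le K\big(h+(N+1)\eY\big),
\end{equation}
where $h=T/N$ and $\eY=\inf_\theta\max_n\E|Y_n-\cY_n(\theta)|^2$.

The available estimates do not answer our question. The right side of \eqref{YW} is at least of order $\sqrt{\eY}$ for every $N$. Moreover, \eqref{YW} is false for the loss of \cite{YW} (Section \ref{ex1}), and one-step Euler losses are known to be biased even without jumps \cite{PT,ZL}. The bounds for deep backward schemes \cite{HPW,GPW}, extended to infinite activity in \cite{JM}, sum the approximation errors over the time steps and include those of the martingale integrands. The Deep BSDE method with jumps is analysed in \cite{GOP}, again in an energy norm that includes these integrands. The closest results to ours are the two-sided estimates of Bender and Steiner \cite{BS}, extended in \cite{RSZ} and, for general jump systems, by Feng and Garry \cite{FG}. They show that cumulative residuals are equivalent to the energy error. Section \ref{ex3} shows that the minimizer of any such loss can have a mean-square value error of order $\sqrt{\eY}$. Better orders in $h$ are known for other schemes without jumps \cite{CCF,CFZ}; our main concern is the approximation term.

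We keep the single network and the Euler scheme of \cite{YW} and change the loss. In the smooth bounded case, Theorem \ref{main} gives
\begin{equation}\label{new}
\begin{aligned}
\max_n\E|Y_n-\cY_n(\theta^*)|^2&\le K\big(h^2+\eY\big),\\
\max_n\E\big\{|Z_n-\cZ_n(\theta^*)|^2+|I_n-\cI_n(\theta^*)|^2\big\}&\le K\big(h+\sqrt{\eY}\big).
\end{aligned}
\end{equation}
Since $2\sqrt{\eY}\le h+\eY/h$, these estimates imply \eqref{YW} for the new loss. The first one is smaller than \eqref{YW} by a factor $h$, and no network in the family has an error below $\eY$. We know of no earlier estimate for a BSDE-based loss that is quasi-optimal in the values alone when the generator is nonlinear in the gradient and in the non-local term. Beyond the hypotheses listed in \cite{YW}, we need bounds on derivatives of the solution and of the networks; see Remark \ref{hyp}.

The loss is built from known ingredients. Its residuals are weighted by the adjoint process of the linearized BSDE \cite{EPQ}. This amounts to one Newton step \cite{TT} and resembles the dual-weighted residual method \cite{BR}. The conditional mean of the weighted sum is squared by double sampling \cite{Baird}, and the jump integrals are sampled, as in \cite{DGC}. The Newton remainder is controlled by a fourth moment, as in orthogonal statistical learning \cite{FS}; here it is the fourth moment of a clipped version of the cumulative residual of \cite{BS}. The main new step is to bound this fourth moment by the \emph{second} moment of the value error.

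Section \ref{scheme} defines the scheme. Section \ref{analysis} proves the error estimates, first for the exact loss and then for finitely many samples. Section \ref{examples} contains the counterexample to \eqref{YW} and the lower bounds.

\section{Weighted forward-backward stochastic jump neural networks}\label{scheme}

We recall the equations and their discretization, and then define the loss.

\subsection{PIDEs}
Let $\lambda$ be a $\sigma$-finite measure on $E=\R^{d'}\setminus\{0\}$. The coefficients are $b(t,x)\in\R^d$, $\sigma(t,x)\in\R^{d\times d}$, $\beta(t,x,e)\in\R^d$ and $\delta(e)\in\R$. For a function $\varphi$ on $[0,T]\times\R^d$ put
\begin{gather*}
U^\varphi(t,x,e)=\varphi(t,x+\beta(t,x,e))-\varphi(t,x),\\
J^\varphi=\int_E(U^\varphi-\nabla\varphi\cdot\beta)\,\lambda(de),\qquad I^\varphi=\int_EU^\varphi\delta(e)\,\lambda(de),\\
L\varphi=\partial_t\varphi+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2\varphi)+b\cdot\nabla\varphi+J^\varphi,\qquad V^\varphi=(\varphi,\sigma^\top\nabla\varphi,I^\varphi).
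\end{gather*}
Given a generator $f(t,x,y,z,i)$, we consider
\begin{equation}\label{PIDE}
Lu+f(t,x,V^u)=0,\qquad u(T,\cdot)=g.
\end{equation}
The equation of \cite{YW} corresponds to $\delta\equiv1$.

\subsection{FBSDEJs}
Let $W$ be a Brownian motion and $\mu$ an independent Poisson measure with intensity $dt\,\lambda(de)$ and compensated version $\tilde\mu$. Let $X_0=x_0$ and
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+\int_E\beta(t,X_{t-},e)\,\tilde\mu(dt,de).
\]
If $u$ is a classical solution, It\^o's formula shows that $(Y_t,Z_t,I_t)=V^u(t,X_t)$ satisfies $Y_T=g(X_T)$ and
\[
dY_t=-f(t,X_t,Y_t,Z_t,I_t)\,dt+Z_t\cdot dW_t+\int_EU^u(t,X_{t-},e)\,\tilde\mu(dt,de).
\]

\subsection{Time discretization}
Let $h=T/N$ and $t_n=nh$. Write $\Delta W_n$, $\mu_n(de)$ and $\tilde\mu_n(de)$ for the increments over $(t_n,t_{n+1}]$. The Euler scheme is
\[
\cX_0=x_0,\qquad \cX_{n+1}=\cX_n+b_nh+\sigma_n\Delta W_n+\int_E\beta_n(e)\,\tilde\mu_n(de).
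\]
Here and below, a subscript $n$ on a function of $(t,x)$ means evaluation at $(t_n,\cX_n)$. As in \cite[Section 2.3]{YW}, the targets are $(Y_n,Z_n,I_n)=V^u_n$. Comparing with $Y_{t_n}=u(t_n,X_{t_n})$ instead adds the usual mean-square Euler error, of order $h$.

Let $\{v_\theta:\theta\in\Theta\}$ be a family of networks with input $(t,x)$. For $v=v_\theta$ put $\cY_n=v_n$ and $\cZ_n=\sigma_n^\top\nabla v_n$.

To sample the integrals, fix a measurable $\rho:E\to(0,1]$ with $\lambda_2=\int\rho^2d\lambda<\infty$. One takes $\rho\equiv1$ for finite $\lambda$ and $\rho(e)=1\wedge|e|$ for a general L\'evy measure. Draw marks $e_{n,j}$, $0\le n\le N$, $1\le j\le m$, from $\rho^2\lambda/\lambda_2$, independently of each other and of $(W,\mu)$. Set
\[
\cI_n=\frac{\lambda_2}{m}\sum_{j=1}^m\frac{U^v_n\delta}{\rho^2}(e_{n,j}),\qquad
\cJ_n=\frac{\lambda_2}{m}\sum_{j=1}^m\frac{U^v_n-\nabla v_n\cdot\beta_n}{\rho^2}(e_{n,j}).
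\]
Both are zero if $\lambda=0$. With $V_n=(\cY_n,\cZ_n,\cI_n)$, the one-step residual is
\begin{equation}\label{res}
\begin{aligned}
R_n={}&\cY_{n+1}-\cY_n+hf_n(V_n)-\cZ_n\cdot\Delta W_n-\nabla v_n\cdot\int_E\beta_n\,d\tilde\mu_n\\
&-\int_E(U^v_n-\nabla v_n\cdot\beta_n)\,d\mu_n+h\cJ_n.
\end{aligned}
\end{equation}
For finite $\lambda$ this differs from the residual of \cite{YW} in two places: the last argument of $f$, and the term $h\cJ_n$. That term estimates the Taylor remainder discarded in \cite{YW}.

\subsection{The weighted loss}
Let $\nabla f$ denote the gradient in $(y,z,i)$. Put $(a_n,p_n,q_n)=\nabla f_n(V_n)$ and
\[
\Xi_n=p_n\cdot\Delta W_n+q_n\int_E\delta\,d\tilde\mu_n,\qquad \gamma_n=1+ha_n+\Xi_n.
\]
Let $R_n^\flat$ be the projection of $R_n$ onto $[-\sqrt h,\sqrt h]$. Along a path, compute backwards
\begin{equation}\label{AS}
A_N=S_N=g(\cX_N)-\cY_N,\qquad A_n=\gamma_n(A_{n+1}+R_n),\qquad S_n=S_{n+1}+R^\flat_n.
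\end{equation}
Compute $A_n'$ in the same way on a second path that starts from $\cX_n$ at time $t_n$ and uses fresh increments and marks. Let $\alpha\in[0,1]$ be the H\"older exponent of $\nabla f$. The loss is
\begin{equation}\label{loss}
\cL(\theta)=\max_{0\le n\le N}\E\{A_nA_n'\}+\Big(\max_{0\le n\le N}\E S_n^4\Big)^{(1+\alpha)/2}.
\end{equation}

\begin{remark}
Only values and first derivatives of $v_\theta$ and $f$ are used. A sample for a given $n$ needs two paths. Each step needs one gradient and $m+1$ network values, plus one value per jump. For infinite $\lambda$ we regard the integrals against $\mu_n$ and $\tilde\mu_n$ as simulated exactly.
\end{remark}

\begin{remark}
The clipping is there because of the jumps. Two jumps in one step produce a residual of order one, and this occurs somewhere on the path with probability of order $h$. Without clipping it would contribute a term of order $h$ to $\E S_0^4$, whereas we need $h^2$.
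\end{remark}

\section{Consistency analysis}\label{analysis}

\subsection{Preliminaries}
Fix $\Lambda\ge1$ and one of two weights: $\omega\equiv1$ (the \emph{bounded case}) or $\omega(x)=1+|x|$. We use the Frobenius norm for $\sigma$ and operator norms for derivatives. Write $\mathsf d=|t-s|^{1/2}+|x-x'|$. Let $\cC$ be the set of $\varphi\in C^{1,2}([0,T]\times\R^d)$ with
\[
|\varphi|\le\Lambda\omega,\qquad|\nabla\varphi|+|\nabla^2\varphi|\le\Lambda,\qquad|\partial_t\varphi|\le\Lambda\omega^2.
\]
We assume (A1)--(A4) throughout. Assumption (A5) only improves the order in $h$.
\begin{enumerate}[label=(A\arabic*)]
\item $|b|+|\sigma|\le\Lambda\omega$ and $|b(t,x)-b(s,x')|+|\sigma(t,x)-\sigma(s,x')|\le\Lambda\mathsf d$.
\item $\lambda_2\le\Lambda$, $|\beta|+|\delta|\le\Lambda\rho$ and $|\beta(t,x,e)-\beta(s,x',e)|\le\Lambda\rho(e)\mathsf d$.
\item $f$ is $C^1$ in $V=(y,z,i)$, $|f(t,x,0)|\le\Lambda\omega(x)$, and
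\begin{align*}
|f(t,x,V)-f(s,x',V')|&\le\Lambda(\mathsf d+|V-V'|),\\
|\nabla f(t,x,V)-\nabla f(t,x,V')|&\le2\Lambda|V-V'|^\alpha.
\end{align*}
For $\alpha=0$ the last condition follows from the one before it.
\item Equation \eqref{PIDE} has a solution $u\in\cC$, and $v_\theta\in\cC$ for every $\theta\in\Theta$.
\item For $3\le2j+k\le4$, the derivatives $\partial_t^j\nabla^ku$ are continuous and bounded by $\Lambda\omega^4$.
\end{enumerate}

The letter $K$ denotes constants that depend only on $T$, $\Lambda$ and $\omega(x_0)$. They do not depend on $N$, $m$ or $\Theta$, and they depend on the dimension only through these three numbers. A quantity attached to step $n$ is $O(c)$ if it is bounded by $Kc$ times a fixed power of $\omega_n=\omega(\cX_n)$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm.

Let $\E_n$ be the conditional expectation given $(W,\mu)$ up to $t_n$ and the marks of the steps $k<n$. Let $\bE_n$ also condition on the marks of step $n$. Conditional independence gives $\E\{A_nA_n'\}=\|\E_nA_n\|_2^2$. The summands of $\cI_n$ and $\cJ_n$ are bounded, so $\xi_n=\cI_n-I^v_n$ and $\zeta_n=\cJ_n-J^v_n$ satisfy
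\begin{equation}\label{marks}
|\xi_n|+|\zeta_n|\le K,\qquad\E_n\xi_n=\E_n\zeta_n=0,\qquad\E_n\xi_n^2\le K/m.
\end{equation}
Let $\cX(s)$ be the continuous-time Euler scheme, whose coefficients are frozen on each step. Kunita's inequality \cite{Kunita} and Gronwall's lemma give the standard bounds
\begin{equation}\label{mom}
\E\omega_n^p\le K_p,\qquad\E_n|\cX(s)-\cX_n|^p\le K_p\omega_n^p(s-t_n),\qquad\bE_n|\Xi_n|^p\le K_ph
\end{equation}
for $p\ge2$ and $t_n\le s\le T$.

\begin{lemma}[Martingale inequalities, \cite{Burk}]\label{mart}
Let $\chi_k$ be martingale differences, with $\E_k\chi_k=0$, and let $p\ge2$. Then $\|\sum\chi_k\|_4^2$ and $\|\sum\chi_k^2\|_2$ are comparable up to absolute constants, and
\[
\E\Big|\sum\chi_k\Big|^p\le K_p\Big(\E\Big(\sum\E_k\chi_k^2\Big)^{p/2}+\sum\E|\chi_k|^p\Big).
\]
Moreover, $\|\sum\E_k\chi_k^2\|_2\le2\|\sum\chi_k^2\|_2$.
\end{lemma}

For $\varphi\in\cC$ define
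\[
H_n^\varphi=\sigma_n^\top\nabla\varphi_n\cdot\Delta W_n+\int_EU_n^\varphi\,d\tilde\mu_n,\qquad r_n^\varphi=\varphi_{n+1}-\varphi_n-H_n^\varphi.
\]
Then \eqref{res} reads $R_n=r_n^v+hf_n(V_n)+h\zeta_n$. The residual of the solution is $R_n^u=r_n^u+hf_n(V_n^u)$.

\begin{lemma}[One-step bounds]\label{onestep}
For $\varphi\in\cC$,
\begin{equation}\label{reg}
|V^\varphi(s,x')-V^\varphi(t,x)|+\sup_e\frac{|U^\varphi(s,x',e)-U^\varphi(t,x,e)|}{\rho(e)}\le K\omega(x)^3\mathsf d.
\end{equation}
Furthermore,
\[
|\E_n(\varphi_{n+1}-\varphi_n)|\le K\omega_n^2h,\qquad\E_n|\varphi_{n+1}-\varphi_n|^2\le K\omega_n^4h,\qquad\E_n|r_n^\varphi|^2=O(h^2).
\]
\end{lemma}

\begin{proof}
On the ball of radius $|t-s|^{1/2}$ about $x$, the function $\varphi(t,\cdot)-\varphi(s,\cdot)$ is bounded by $K\omega(x)^2|t-s|$, and its Hessian is bounded by $2\Lambda$. Taylor's formula therefore bounds its gradient at $x$ by $K\omega(x)^2|t-s|^{1/2}$. Hence
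\begin{equation}\label{grad}
|\nabla\varphi(s,x')-\nabla\varphi(t,x)|\le K\omega(x)^2\mathsf d.
\end{equation}
Now \eqref{reg} follows from (A1), (A2) and $U^\varphi=\int_0^1\beta\cdot\nabla\varphi(t,x+r\beta)\,dr$.

Let $L_n$ be $L$ with coefficients frozen at $(t_n,\cX_n)$. By It\^o's formula,
\begin{equation}\label{ito}
\begin{aligned}
r_n^\varphi={}&\int_{t_n}^{t_{n+1}}L_n\varphi(s,\cX(s))\,ds+\int_{t_n}^{t_{n+1}}\sigma_n^\top\big(\nabla\varphi(s,\cX(s))-\nabla\varphi_n\big)\cdot dW_s\\
&+\int_{t_n}^{t_{n+1}}\!\!\int_E\big(\varphi(s,\cX(s-)+\beta_n)-\varphi(s,\cX(s-))-U_n^\varphi\big)\,\tilde\mu(ds,de).
\end{aligned}
\end{equation}
We have $|L_n\varphi(s,x)|\le K(\omega_n^2+\omega(x)^2)$, which gives the bound on the mean. The second bound follows from $|\varphi_{n+1}-\varphi_n|\le\Lambda|\cX_{n+1}-\cX_n|+\Lambda\omega_n^2h$. Put $\mathsf d_s=\sqrt h+|\cX(s)-\cX_n|$. By \eqref{grad}, the two stochastic integrands in \eqref{ito} are $O(\mathsf d_s)$ and $O(\rho(e)\mathsf d_{s-})$. The It\^o isometry and \eqref{mom} give the third bound.
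\end{proof}

From now on we use the abbreviations
\[
\tau=\begin{cases}h^2&\text{if (A5) holds},\\h&\text{otherwise},\end{cases}\qquad
\eta=\begin{cases}h&\text{if $\partial_if$ is constant},\\h+1/m&\text{otherwise}.\end{cases}
\]

\begin{lemma}[Truncation error]\label{trunc}
We have $|\E_nR_n^u|+|\bE_n\{\gamma_nR_n^u\}|=O(h\sqrt\tau)$.
\end{lemma}

\begin{proof}
Since $\bE_nR_n^u=\E_nR_n^u$ and $\bE_n\Xi_n=0$, it suffices to bound $\bE_n\{\Xi_nr_n^u\}$ and
\[
\E_nR_n^u=\E_n\int_{t_n}^{t_{n+1}}\big(L_nu(s,\cX(s))+f_n(V_n^u)\big)\,ds.
\]
The first quantity is $O(h^{3/2})$ by the Cauchy--Schwarz inequality and Lemma \ref{onestep}. By \eqref{PIDE}, the integrand in the second equals
\[
(L_n-L)u(s,\cX(s))+f_n(V_n^u)-f\big(s,\cX(s),V^u(s,\cX(s))\big).
\]
The map $\beta\mapsto u(s,x+\beta)-u(s,x)-\nabla u(s,x)\cdot\beta$ has gradient at most $\Lambda|\beta|$. Together with (A1)--(A3) and \eqref{reg}, this bounds the integrand by $K(\omega_n^3+\omega(\cX(s)))\mathsf d_s$. Hence $\E_nR_n^u=O(h^{3/2})$.

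Now assume (A5). Let $\Psi$ be either $L_nu$ or
\[
\Psi_0(s,x)=p_n\cdot\sigma_n^\top\nabla u(s,x)+q_n\int_E\big(u(s,x+\beta_n)-u(s,x)\big)\delta\,d\lambda.
\]
The coefficients in both expressions are constant in $(s,x)$. Thus $\Psi\in C^{1,2}$, with derivatives bounded by $K$ times a power of $\omega_n\omega(x)$. By It\^o's formula, $\Psi(s,\cX(s))-\Psi(t_n,\cX_n)$ has mean $O(h)$ and second moment $O(h)$ under $\bE_n$. Since $f_n(V_n^u)=-L_nu(t_n,\cX_n)$, we get $\E_nR_n^u=O(h^2)$.

The covariance of $\Xi_n$ with the first term of \eqref{ito} is $O(h^2)$, by the Cauchy--Schwarz inequality after subtracting $hL_nu(t_n,\cX_n)$. Its covariance with the other two terms equals $\bE_n\int_{t_n}^{t_{n+1}}(\Psi_0(s,\cX(s))-\Psi_0(t_n,\cX_n))\,ds=O(h^2)$.
\end{proof}

\subsection{Consistency of the weighted scheme}
Define
\[
\cE(\theta)=\max_n\E|Y_n-\cY_n(\theta)|^2,\qquad\cE_\omega(\theta)=\max_n\E\{\omega_n^4|Y_n-\cY_n(\theta)|^2\},
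\]
and $\eY=\inf_{\theta\in\Theta}\cE_\omega(\theta)$. In the bounded case $\cE_\omega=\cE$, so $\eY$ is the quantity in \eqref{YW}.

\begin{theorem}[Quasi-optimality]\label{main}
Assume \textup{(A1)--(A4)}. For all $N,m\ge1$ and every $\theta\in\Theta$,
\begin{gather}
\cE(\theta)\le K\big(\cL(\theta)+\tau+\eta^{1+\alpha}\big),\label{rel}\\
\cL(\theta)\le K\big(\cE_\omega(\theta)^{(1+\alpha)/2}+\tau+\eta^{1+\alpha}\big),\label{eff}\\
\max_n\E\big\{|Z_n-\cZ_n(\theta)|^2+|I_n-\cI_n(\theta)|^2\big\}\le K\big(\cE(\theta)^{1/2}+h+1/m\big).\label{ZI}
\end{gather}
Consequently, every $\theta^*$ with $\cL(\theta^*)\le\inf_\Theta\cL+\epsilon^{\rm opt}$ satisfies
\begin{equation}\label{cea}
\cE(\theta^*)\le K\big((\eY)^{(1+\alpha)/2}+\tau+\eta^{1+\alpha}+\epsilon^{\rm opt}\big).
\end{equation}
In particular, minimizers satisfy \eqref{new} if $\alpha=1$, \textup{(A5)} holds and $m\ge N$.
\end{theorem}

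\begin{proof}
We may assume $h\le h_0$, for a small constant $h_0\le1/(2\Lambda)$. Otherwise $N$ is bounded, all left sides are at most $K$, and the claims are trivial. Fix $\theta$, and put $v=v_\theta$, $w=u-v$ and
\begin{gather*}
D_n=w_n=Y_n-\cY_n,\qquad G_n=D_n^2+|\sigma_n^\top\nabla w_n|^2+\int_E|U_n^w|^2\,d\lambda,\\
Q_{j,l}=h\sum_{j\le k<l}G_k,\qquad Q=Q_{0,N},\qquad \mathsf s=\max_n\|S_n\|_4.
\end{gather*}
Then $|V_n^w|^2\le KG_n$ and $V_n^u-V_n=V_n^w-(0,0,\xi_n)$. Lemma \ref{onestep} applies to $w$, because $w/2\in\cC$. Let $F_n=f_n(V_n^u)-f_n(V_n)$. Subtracting the formulas for $R_n$ and $R_n^u$ gives the error equation
\begin{equation}\label{err}
D_{n+1}+R_n=D_n+H_n^w-hF_n+h\zeta_n+R_n^u,\qquad D_N=A_N=S_N.
\end{equation}

There are four steps. Step 1 shows that $\E_nA_n$ equals $D_n$ up to a remainder controlled by $Q$. Step 2 bounds $Q$ by $\mathsf s^2$. Step 3 bounds $\mathsf s^4$ by the value error. Step 4 treats $Z$ and $I$.

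\smallskip
\textbf{Step 1.} Put $\psi_n=\gamma_n(D_{n+1}+R_n)-D_n$ and $\Gamma_{n,k}=\prod_{n\le j<k}\gamma_j$. By \eqref{AS} we have $A_n-D_n=\gamma_n(A_{n+1}-D_{n+1})+\psi_n$. Hence
\begin{equation}\label{rep}
A_n-D_n=\sum_{k=n}^{N-1}\Gamma_{n,k}\psi_k.
\end{equation}
The It\^o isometry gives $\bE_n\{\gamma_nH_n^w\}=h(p_n\cdot\sigma_n^\top\nabla w_n+q_nI_n^w)$. Also $h^2a_n(\zeta_n-F_n)=O(h^2)$. Thus \eqref{err} and Lemma \ref{trunc} yield
\[
\bE_n\psi_n=h\big[\nabla f_n(V_n)\cdot(V_n^u-V_n)-F_n\big]+hq_n\xi_n+h\zeta_n+O(h\sqrt\tau).
\]
The bracket is a Taylor remainder. By (A3) its absolute value is at most $K(G_n+\xi_n^2)^{(1+\alpha)/2}$. By \eqref{marks}, $\E_n\zeta_n=0$ and
\[
|\E_n\{q_n\xi_n\}|=\big|\E_n\{(q_n-\partial_if_n(V_n^v))\xi_n\}\big|\le2\Lambda\E_n|\xi_n|^{1+\alpha}\le Km^{-(1+\alpha)/2}.
\]
If $\partial_if$ is constant, this mean vanishes and $\xi_n$ cancels from the bracket. In both cases $c_n=\E_n\psi_n$ satisfies
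\begin{equation}\label{cn}
|c_n|\le Kh(G_n+\eta)^{(1+\alpha)/2}+O(h\sqrt\tau).
\end{equation}

We have $\E_k\gamma_k\ge1-\Lambda h$ and, by \eqref{mom}, $\E_k\gamma_k^4\le1+Kh$. Jensen's inequality and successive conditioning give
\begin{equation}\label{Gam}
|\Gamma_{n,k}|^j\le K\E_k|\Gamma_{n,N}|^j\quad(j=1,2),\qquad\E_n\Gamma_{n,N}^4\le K.
\end{equation}
No positivity of the weights is needed here. From \eqref{rep},
\[
|\E_nA_n-D_n|\le K\E_n\Big\{|\Gamma_{n,N}|\sum_{k\ge n}|c_k|\Big\}\le K\Big(\E_n\Big(\sum_k|c_k|\Big)^2\Big)^{1/2}.
\]
By concavity, $h\sum_k(G_k+\eta)^{(1+\alpha)/2}\le K(Q+\eta)^{(1+\alpha)/2}$. Since $1+\alpha\le2$, we conclude that
\begin{equation}\label{step1}
\max_n\|\E_nA_n-D_n\|_2^2\le K\big((\|Q\|_2+\eta)^{1+\alpha}+\tau\big).
\end{equation}

\smallskip
\textbf{Step 2.} Let $\cM_0=0$ and $\Delta\cM_k=\cM_{k+1}-\cM_k=D_{k+1}-\E_kD_{k+1}$. Then $\Delta\cM_k=H_k^w+r_k^w-\E_kr_k^w$, and $\E_k|H_k^w|^2=h(G_k-D_k^2)$. By Lemma \ref{onestep},
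\begin{equation}\label{GM}
hG_k\le hD_k^2+2\E_k(\Delta\cM_k)^2+O(h^2).
\end{equation}
For $j<l$ put $\cN_{j,l}=\max_{j\le k\le l}\|D_k\|_4+\|\cM_l-\cM_j\|_4$, which is finite. Lemma \ref{mart} and \eqref{GM} give
\begin{equation}\label{QN}
\|Q_{j,l}\|_2\le K(\cN_{j,l}^2+h).
\end{equation}
By (A3) and \eqref{marks}, $|\E_kF_k|\le K(G_k+\eta)^{1/2}$; if $\partial_if$ is constant, the term in $\xi_k$ has mean zero. The Cauchy--Schwarz inequality in $k$ then gives
\begin{equation}\label{Fsum}
\Big\|h\sum_{j\le k<l}|\E_kF_k|\Big\|_4\le K_1(t_l-t_j)^{1/2}\cN_{j,l}+K\sqrt\eta.
\end{equation}

Next we estimate the effect of clipping. We have $\E_kR_k^2=O(h^2)$ and $|R_k-R_k^\flat|\le R_k^2/\sqrt h$, so $\E_k|R_k-R_k^\flat|=O(h^{3/2})$. The martingale differences $\chi_k=R_k^\flat-\E_kR_k^\flat$ satisfy $|\chi_k|\le2\sqrt h$ and $\E_k\chi_k^2=O(h^2)$. Therefore $\sum_k\E|\chi_k|^p\le K_ph^{p/2}$, and Lemma \ref{mart} gives
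\begin{equation}\label{clip}
\Big\|\sum_{k\ge n}\chi_k\Big\|_p\le K_p\sqrt h,\qquad p\ge2.
\end{equation}
Applying $\E_k$ to \eqref{err} yields $D_k-D_{k+1}+\Delta\cM_k=\E_kR_k+h\E_kF_k-\E_kR_k^u$. Sum this over $k\ge n$, and use \eqref{clip} and Lemma \ref{trunc}:
\begin{equation}\label{cum}
D_n+\cM_N-\cM_n=S_n+h\sum_{k=n}^{N-1}\E_kF_k+\kappa_n,\qquad\|\kappa_n\|_4\le K\sqrt h.
\end{equation}

For $j\le n\le l$, subtract \eqref{cum} at $l$ from \eqref{cum} at $n$. By \eqref{Fsum},
\[
\|D_n+\cM_l-\cM_n\|_4\le\|D_l\|_4+2\mathsf s+K_1(t_l-t_j)^{1/2}\cN_{j,l}+K\sqrt\eta.
\]
Since $D_n=\E_n\{D_n+\cM_l-\cM_n\}$, the number $\cN_{j,l}$ is at most three times the right side. If $t_l-t_j\le(6K_1)^{-2}$, it follows that
\[
\cN_{j,l}\le6\|D_l\|_4+K(\mathsf s+\sqrt\eta).
\]
Take $h_0\le(6K_1)^{-2}$. Then at most $K$ consecutive windows of this kind cover the grid. Starting from $\|D_N\|_4\le\mathsf s$, we obtain $\cN_{0,N}\le K(\mathsf s+\sqrt\eta)$. By \eqref{QN},
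\begin{equation}\label{step2}
\|Q\|_2\le K(\mathsf s^2+\eta).
\end{equation}
Now $\cL(\theta)=\max_n\|\E_nA_n\|_2^2+\mathsf s^{2+2\alpha}$, so \eqref{step1} and \eqref{step2} prove \eqref{rel}.

\smallskip
\textbf{Step 3.} With $\Delta D_k=D_{k+1}-D_k$, we have the identity
\begin{equation}\label{qv}
\sum_{j\le k<l}(\Delta D_k)^2=D_l^2-D_j^2-2\sum_{j\le k<l}D_k\E_k\Delta D_k-2\sum_{j\le k<l}D_k\Delta\cM_k.
\end{equation}
Each term on the right has $L^2$ norm at most $K\cE_\omega(\theta)^{1/2}$. Indeed, $D_k^2\le2\Lambda\omega_k|D_k|$, and Lemma \ref{onestep} gives
\[
|D_k\E_k\Delta D_k|\le Kh\omega_k^2|D_k|,\qquad\Big\|\sum_kD_k\Delta\cM_k\Big\|_2^2\le Kh\sum_k\E\{\omega_k^4D_k^2\}.
\]
Since $(\Delta\cM_k)^2\le2(\Delta D_k)^2+O(h^2)$, Lemma \ref{mart} yields $\cN_{0,N}^2\le K(\cE_\omega(\theta)^{1/2}+h)$. Solve \eqref{cum} for $S_n$, and use \eqref{Fsum} and $\|\cM_N-\cM_n\|_4\le2\|\cM_N\|_4$. This gives
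\begin{equation}\label{step3}
\mathsf s^2\le K\big(\cE_\omega(\theta)^{1/2}+\eta\big).
\end{equation}
By \eqref{step1}, \eqref{step2} and \eqref{step3},
\[
\cL(\theta)\le2\cE(\theta)+K\big(\cE_\omega(\theta)^{(1+\alpha)/2}+\eta^{1+\alpha}+\tau\big).
\]
As $\cE\le\cE_\omega\le K$, this proves \eqref{eff}. To obtain \eqref{cea}, apply \eqref{rel} to $\theta^*$ and take the infimum over $\theta$ in \eqref{eff}.

\smallskip
\textbf{Step 4.} Write $\cE=\cE(\theta)$. Fix $n$ and a window $j\le n\le l$ of length $\ell=t_l-t_j\ge h$. Taking expectations in \eqref{qv} gives
\[
\sum_{j\le k<l}\E(\Delta\cM_k)^2\le\sum_{j\le k<l}\E(\Delta D_k)^2\le\cE+K\ell\sqrt\cE.
\]
By \eqref{GM}, $\E Q_{j,l}\le K(\cE+\ell\sqrt\cE+\ell h)$. By \eqref{reg} and \eqref{mom}, $\E G_n\le2\E G_k+K\ell$ for every $k$ in the window. Averaging over $j\le k<l$ gives
\[
\E G_n\le K\big(\cE/\ell+\sqrt\cE+\ell\big).
\]
Choose $\ell=\min\{T,h\lceil1+\sqrt\cE/h\rceil\}$. Since $\cE\le K$, we get $\E G_n\le K(\sqrt\cE+h)$. The integrand in \eqref{ZI} is at most $K(G_n+\xi_n^2)$, so \eqref{marks} completes the proof.
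\end{proof}

For $\alpha=1$ in the bounded case, \eqref{rel} and \eqref{eff} say that the loss is equivalent to the value error, up to discretization terms. No linearity or convexity of the family of networks is used. If $f$ does not depend on $i$, as in all the experiments of \cite{YW}, one mark per step suffices for the first estimate in \eqref{new}. Without (A5), that estimate becomes $K(h+\eY)$. For $\alpha=0$, which is the condition on $f$ in \cite{YW}, and $m\ge N$, the value error is at most $K(h+\sqrt{\eY})$. None of these bounds contains the factor $N$.

\begin{remark}\label{hyp}
Assumption (A4) is not among the hypotheses listed in \cite{YW}. That paper does, however, apply It\^o's formula to $u$, and Step 4 of its proof uses smooth networks with controlled weights, following \cite{HPW}. Bounds on the weights of a $\tanh$ network of fixed depth ensure $v_\theta\in\cC$. Section \ref{ex2} shows that the bound on $\nabla^2v_\theta$ cannot be dropped.

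For $\omega=1+|x|$ the approximation error carries a weight. H\"older's inequality gives $\cE_\omega\le K_\varsigma\cE^{1-\varsigma}$ for every $\varsigma\in(0,1)$. The weight can therefore be removed at an arbitrarily small loss in the exponent.
\end{remark}

\subsection{Finitely many samples}
Let $\Theta$ be finite, as it is for weights stored with finite precision. Fix $\nu\in(0,1)$ and put $B=\lceil8\log(2(N+1)|\Theta|/\nu)\rceil$. For each $n$, simulate $M\ge B$ independent pairs of paths that branch at $t_n$. The same pairs serve for all $\theta$. Define $\widehat\cL$ by replacing each expectation in \eqref{loss} with the median of $B$ averages over disjoint blocks of size $\lfloor M/B\rfloor$.

\begin{theorem}[Finite-sample bound]\label{sample}
Assume \textup{(A1)--(A4)} with $\omega\equiv1$ and $\alpha=1$. With probability at least $1-\nu$, every minimizer $\hat\theta$ of $\widehat\cL$ satisfies
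\[
\cE(\hat\theta)\le K\Big(\eY+\tau+\eta^2+\frac{\log(2(N+1)|\Theta|/\nu)}{M}\Big).
\]
\end{theorem}

\begin{proof}
We keep the notation of the previous proof and again assume $h\le h_0$. The main point is the variance bound
\begin{equation}\label{var}
\E(A_nA_n')^2+\E S_n^8\le K\big(\cE(\theta)+\eta^2\big).
\end{equation}
The variable $S_n-\sum_{k\ge n}\chi_k=D_N+\sum_{k\ge n}\E_kR_k^\flat$ is bounded by $K$. Hence \eqref{clip} gives $\E S_n^8\le K(\E S_n^4+h^2)$, and \eqref{step3} bounds the second term of \eqref{var}.

For the first term put $r=\Lambda^{-2}\log(1/h)$. Since $|q_k\delta|\le\Lambda^2\rho$ and $\rho\le1$, the L\'evy--Khintchine formula gives
\[
\log\bE_k\exp(\pm r\Xi_k)\le h\big(r^2\Lambda^2/2+\lambda_2\exp(r\Lambda^2)\big)\le K.
\]
So the event $\{|\Xi_k|>8\Lambda^2\}$ has conditional probability at most $Kh^8$. Let $P_k=\Delta D_k+R_k$. By \eqref{err}, $\E_kP_k^2\le Kh(G_k+h)$. Also $\E_kP_k^4+\E_k\gamma_k^8\le K$. Off the event above, $\gamma_k$ is bounded, and on it we use H\"older's inequality. This gives $\E_k\{\gamma_k^2P_k^2\}\le K\E_kP_k^2+Kh^2$.

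Now $\psi_k=(\gamma_k-1)D_k+\gamma_kP_k$. Using also \eqref{cn} and $G_k\le K$, we obtain
\[
\E_k\psi_k^2+Nc_k^2\le Kh(G_k+\eta).
\]
Split $\psi_k=(\psi_k-c_k)+c_k$ in \eqref{rep}. Orthogonality, the Cauchy--Schwarz inequality and \eqref{Gam} give
\begin{align*}
\E_n(A_n-D_n)^2&\le2\E_n\sum_{k\ge n}\Gamma_{n,k}^2\big(\E_k\psi_k^2+Nc_k^2\big)\\
&\le K\E_n\{\Gamma_{n,N}^2(Q+\eta)\}\le K\big(\E_n(Q+\eta)^2\big)^{1/2}.
\end{align*}
Therefore $\E(A_nA_n')^2=\E(\E_nA_n^2)^2\le K(\E D_n^4+\|Q\|_2^2+\eta^2)$. With \eqref{step2} and \eqref{step3}, this proves \eqref{var}.

For a variable with standard deviation $\Sigma$, the median of means is within $2\Sigma\lfloor M/B\rfloor^{-1/2}$ of the mean with probability at least $1-\exp(-B/8)$ \cite{LM}. By a union bound, with probability at least $1-\nu$,
\[
|\widehat\cL(\theta)-\cL(\theta)|\le K\sqrt{(\cE(\theta)+\eta^2)B/M}\qquad\text{for all }\theta\in\Theta.
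\]
Let $\theta^\circ$ minimize $\cE$. Then $\widehat\cL(\hat\theta)\le\widehat\cL(\theta^\circ)$ and $\eY=\cE(\theta^\circ)\le\cE(\hat\theta)$. By \eqref{rel} and \eqref{eff},
\[
\cE(\hat\theta)\le K(\eY+\tau+\eta^2)+K\sqrt{(\cE(\hat\theta)+\eta^2)B/M}.
\]
Young's inequality completes the proof.
\end{proof}

\section{Examples}\label{examples}

The following examples are computed exactly. In all of them $d=d'=1$, $T=1$ and $x_0=0$.

\subsection{A pure jump equation for which \eqref{YW} fails}\label{ex1}
Let $\lambda$ be the unit mass at $e=1$. Take $b=1$, $\beta=\delta=1\wedge|e|$, $\sigma=0$, $f=0$ and
\[
g(x)=x-\frac{\sin2\pi x}{2\pi},\qquad v_\theta(t,x)=g(x)+\theta(1-t),\quad\theta\in[0,1].
\]
The hypotheses of \cite{YW} hold. The process $X$ is a Poisson process, and the Euler scheme is exact. Since $g(x+1)=g(x)+1$, the solution is $u=v_1$, so $\eY=0$.

In this example the residual of \cite{YW} is
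\[
\cY_{n+1}-\cY_n-\int_EU_n^v\,d\mu_n+h\,\partial_xv_n=-\theta h,
\]
because $g'$ vanishes on the integers. The terminal term is zero, so their loss equals $\theta^2h/(N+1)$. Its unique minimizer is $\theta^*=0$, and $|Y_0-\cY_0(\theta^*)|^2=1$ for every $N$. This contradicts \eqref{YW}.

Since $g(x)+g(x+\frac12)=2x+\frac12$, each $v_\theta$ is a network with three hidden neurons and the smooth activation $g$. The network $v_0$ has zero loss, so it remains a minimizer in every larger family. The cause of the failure is the discarded Taylor remainder $J^v=1$, which does not decrease with $h$. The residual \eqref{res} equals $(1-\theta)h$, and \eqref{loss} selects $\theta=1$.

\subsection{Sharpness of the exponents}\label{ex2}
Call a deterministic rule for selecting $\theta$ \emph{local} if it gives the same output for any two generators that agree near all points $(t,x,V^{v_\theta}(t,x))$, $\theta\in\Theta$, the other data being equal. Minimizing a norm of the PIDE residual is a local rule. So is minimizing \eqref{loss} when $\lambda$ is a point mass, since then $\cI_n=I_n^v$. In both cases ties are broken in a fixed way.

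Let $0<a<1$ and $r\in\{a,1\}$. Take $b=0$, $\sigma=1$ and $g=0$. Let $\lambda$ be a point mass of weight $a^{-2}$, with $\rho=\delta=a$ and $\beta=\pi a$. Consider the two functions
\[
v_\theta(t,x)=\theta r^{1+\alpha}(1-t)+ra\sin(x/a),\qquad\theta\in\{0,1\}.
\]
They are networks with the activation of Section \ref{ex1}. For both,
\begin{equation}\label{ellipse}
(\partial_xv_\theta,I^{v_\theta})=r\big(\cos(x/a),-2\sin(x/a)\big),
\end{equation}
and this vector has length at least $r$.

Fix a smooth function $\Phi$ supported in the disc of radius $1/2$ about the origin, with $\Phi(0)=1$. For $j\in\{0,1\}$, the generator $f^{(j)}=jr^{1+\alpha}\Phi(z/r,i/r)$ has the solution $u^{(j)}=jr^{1+\alpha}(1-t)$. In both problems $\eY\le r^2a^2$. By \eqref{ellipse}, a local rule selects the same $\theta$ for both. For the problem with $j\ne\theta$, the error at $n=0$ gives
\[
\cE(\theta)\ge r^{2+2\alpha}\qquad\text{for all }N\text{ and }m.
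\]

First take $r=a$. Then (A1)--(A5) hold with $\omega\equiv1$ and with $\Lambda$ independent of $a$. We have $\eY\le a^4$ and
\[
\cE(\theta)\ge(a^4)^{(1+\alpha)/2},\qquad\E\big\{|Z_n-\cZ_n|^2+|I_n-\cI_n|^2\big\}\ge(a^4)^{1/2}.
\]
Let $N,m\to\infty$ and then $a\to0$. It follows that no local rule improves the exponent of $\eY$ in \eqref{cea}, for any $\alpha\in[0,1]$. No rule at all improves the exponent $1/2$ in \eqref{new}.

Now take $r=1$. All assumptions hold uniformly in $a$, except the bound on $\nabla^2v_\theta$. Here $\cE(\theta)\ge1$ while $\eY\le a^2\to0$. Thus Theorem \ref{main} fails without that bound.

\subsection{Losses equivalent to the energy error}\label{ex3}
Keep the coefficients of Section \ref{ex2} and take $f=0$, so that $u=0$. Define the energy error
\[
\cE^{\rm en}=\cE+h\sum_{n<N}\E\Big\{|Z_n-\cZ_n|^2+\int_E|U_n^u-U_n^v|^2\,d\lambda\Big\}.
\]
Let $\cL'$ be any loss with $C^{-1}\cE^{\rm en}-Ch\le\cL'\le C(\cE^{\rm en}+h)$, where $C\ge1$. This is the type of estimate proved in \cite{BS,RSZ,FG}.

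Let the family consist of $a^2\sin(x/a)$ and the constant $a/(2C)$, so that $\eY\le a^4$. The first function has energy error at least $a^2$, and the second has energy error $a^2/(4C^2)$. If $h<a^2/(4C^2)$, then $\cL'$ selects the constant. Its value error is $a^2/(4C^2)\ge\sqrt{\eY}/(4C^2)$. On the same problem, the minimizer of \eqref{loss} with $\alpha=1$ has value error at most $Ka^4$. A sharper analysis of such losses therefore cannot give \eqref{new}.

\section{Concluding remarks}

With the loss \eqref{loss} and a $C^{1,1}$ generator, a single network attains its best approximation error up to a constant, with first order in time for smooth solutions and a mean-square sampling error of order $1/M$ in the bounded case. For less regular generators the attainable power of the approximation error is exactly $(1+\alpha)/2$ among local rules. The results concern minimizers and near-minimizers. We have not proved that a gradient method finds them, we have not optimized the dependence of $K$ on $T$ and $\Lambda$, and we have not tested the loss numerically. The extension to coupled FBSDEJs is open.

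\begin{thebibliography}{99}
\bibitem{Baird} L. Baird, \emph{Residual algorithms: reinforcement learning with function approximation}, Proc. 12th International Conference on Machine Learning, 1995, 30--37.
\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux, \emph{Backward stochastic differential equations and integral-partial differential equations}, Stochastics Stochastics Rep. 60 (1997), 57--83.
\bibitem{BR} R. Becker and R. Rannacher, \emph{An optimal control approach to a posteriori error estimation in finite element methods}, Acta Numer. 10 (2001), 1--102.
\bibitem{BS} C. Bender and J. Steiner, \emph{A posteriori estimates for backward SDEs}, SIAM/ASA J. Uncertain. Quantif. 1 (2013), 139--163.
\bibitem{Burk} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. 1 (1973), 19--42.
\bibitem{CFZ} W. Cai, S. Fang and T. Zhou, \emph{Deep random difference method for high dimensional quasilinear parabolic partial differential equations}, arXiv:2506.20308.
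\bibitem{CCF} J.-F. Chassagneux, J. Chen and N. Frikha, \emph{Deep Runge--Kutta schemes for BSDEs}, arXiv:2212.14372.
\bibitem{DGC} J.-L. Dupret, D. Gallon and P. Cheridito, \emph{INEUS: iterative neural solver for high-dimensional PIDEs}, arXiv:2605.06281.
\bibitem{EHJ} W. E, J. Han and A. Jentzen, \emph{Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations}, Commun. Math. Stat. 5 (2017), 349--380.
\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance 7 (1997), 1--71.
\bibitem{FG} C. Feng and C. Garry, \emph{A posteriori error estimates for fully coupled McKean--Vlasov FBSDEs with jumps}, arXiv:2611.17087.
\bibitem{FS} D. J. Foster and V. Syrgkanis, \emph{Orthogonal statistical learning}, Ann. Statist. 51 (2023), 879--908.
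\bibitem{GPW} M. Germain, H. Pham and X. Warin, \emph{Approximation error analysis of some deep backward schemes for nonlinear PDEs}, SIAM J. Sci. Comput. 44 (2022), A28--A56.
\bibitem{GOP} A. Gnoatto, K. Oberpriller and A. Picarelli, \emph{Convergence of a Deep BSDE solver with jumps}, arXiv:2501.09727.
\bibitem{HPW} C. Hur\'e, H. Pham and X. Warin, \emph{Deep backward schemes for high-dimensional nonlinear PDEs}, Math. Comp. 89 (2020), 1547--1579.
\bibitem{JM} E. R. Jakobsen and S. Mazid, \emph{A Deep BSDE approximation of nonlinear integro-PDEs with unbounded nonlocal operators}, arXiv:2407.09284.
\bibitem{Kunita} H. Kunita, \emph{Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms}, Real and Stochastic Analysis, Birkh\"auser, 2004, 305--373.
\bibitem{LM} G. Lugosi and S. Mendelson, \emph{Mean estimation and regression under heavy-tailed distributions: a survey}, Found. Comput. Math. 19 (2019), 1145--1190.
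\bibitem{PT} S. Park and S. Tu, \emph{Integration matters for learning PDEs with backward SDEs}, arXiv:2505.01078.
\bibitem{Raissi} M. Raissi, \emph{Forward-backward stochastic neural networks: deep learning of high-dimensional partial differential equations}, arXiv:1804.07010.
\bibitem{RSZ} C. Reisinger, W. Stockinger and Y. Zhang, \emph{A posteriori error estimates for fully coupled McKean--Vlasov forward-backward SDEs}, IMA J. Numer. Anal. 44 (2024).
\bibitem{TT} D. Taguchi and T. Tsuchiya, \emph{Newton--Kantorovitch method for decoupled forward-backward stochastic differential equations}, Electron. J. Differential Equations 2021, No. 98, 1--16.
\bibitem{YW} Z. Ye and W. Wang, \emph{FBSJNN: a theoretically interpretable and efficiently deep learning method for solving partial integro-differential equations}, arXiv:2412.11010.
\bibitem{ZL} Z. Zhao and J. Long, \emph{Deep stochastic residual methods for fully nonlinear parabolic equations}, arXiv:2607.16730.
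\end{thebibliography}

\end{document}
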